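# How Much Can Rate Adaptation Gain in Federated Learning with Compressed Communications?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) can spread a traffic budget over its rounds by varying the compression rate. Cui, Su, Zhou and Liu choose the rates by minimizing an upper bound built from the mean squared compression error. We optimize the final error itself. For any finite family of unbiased compressors, and any strongly convex instance with persistent sampling noise, we determine the exact asymptotic error of the best joint schedule of compression rates and learning rates. The best schedule saves at most a factor $((\kappa-1)/\ln\kappa)^2$ in traffic over the best fixed rate, where $\kappa$ is the condition number. Sparsely coded QSGD attains this factor up to $1+o(1)$ with a single switch of rate. The compression error cannot identify these savings: two instances with the same error curve need opposite schedules, and any common schedule loses a factor $\tilde\Omega(\kappa^2)$ on one of them. Finally, we give a $d$-dimensional task that takes $O(d\ln^2 d)$ transmitted entries with one switch of the sparsification rate, and $\Omega(d^2)$ entries at every fixed rate.

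## I. Introduction

In FL, clients train a shared model by sending updates to a parameter server (PS) over many rounds [2]. The updates are usually compressed, since the uplink is slow. A fixed budget then has to be divided among the rounds.

Cui et al. [1] treat this division as an optimization problem. They bound the final error of FedAvg in terms of the compression errors $J_t$ and learning rates $\eta_t$. They then minimize $\sum_t\eta_tJ_t$ for strongly convex losses and $\sum_t\eta_t^2J_t$ for non-convex losses. For compressors with no formula for $J_t$, they propose fitting it from measurements. Because the objective is an upper bound, this leaves open how good the best schedule is, and whether $J_t$ contains enough information to find it.

This paper answers both questions.

1. **The optimum.** With budget $C$, the smallest final error is $(A^2+o(1))/C$ for an explicit integral $A$ (Theorem 1). The lower bound covers all nonnegative learning-rate sequences and all rate policies, including policies that react to the training history.
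2. **The largest gain.** Adaptation improves on the best fixed rate by at most $((\kappa-1)/\ln\kappa)^2$ (Theorem 2). This is asymptotically sharp, including the leading constant (Theorem 3).
3. **The limit of error-based allocation.** Choosing the schedule from the compression error curve can forfeit the entire gain (Theorem 4).
4. **A finite budget.** One switch of rate can reduce the traffic almost to its square root, even against fixed-rate methods with momentum and averaging (Theorem 5).

Sec. II reviews earlier work and Sec. III sets up the model. Sec. IV gives the optimal error, and Sec. V bounds the gain and presents two case studies. Sec. VI treats finite budgets and Sec. VII concludes. Proofs are in the appendices.

## II. Related Works

Two lines of research are relevant: the scheduling of compression, and the fine analysis of noise in SGD.

### A. Adaptive Compression

AdaQuantFL [3] and DAdaQuant [4] raise the precision during training, whereas the allocation in [1] lowers it as the learning rate decays. NAC-FL [5] adapts to network congestion. Starting with dense updates and sparsifying later is an established heuristic [6], [7]. Our examples prove that it can give a polynomial saving.

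The closest analysis is DQ-SGD [8]. It minimizes an error bound at a constant learning rate and shows that the bound is tight for isotropic quadratics. By Theorem 2, the asymptotic gain in that case disappears once learning rates are tuned. The lower bounds of [9], [10] take the worst case over compressors with a given variance, so they do not compare schedules on a given instance. To our knowledge, neither a polynomial gain over tuned fixed rates nor a matching limit on that gain has appeared in this literature.

### B. Noise Covariance and Learning Rates

Philippenko and Dieuleveut [11], building on Polyak and Juditsky [12], show that compressors of equal variance can behave differently, because their covariances interact differently with the Hessian. They study a fixed compressor with iterate averaging. Our examples rest on their observation.

For uncompressed SGD on quadratics, [13] and [14] design near-optimal learning rates for the last iterate. Li et al. [15] and Wang et al. [16] optimize learning rates and batch sizes in power-law regression, up to constant factors. We borrow their description of training by cumulative learning rate and a noise-forgetting kernel, and the resulting square-root allocation. Here each compression level has its own kernel and cost. We also obtain exact constants for the discrete algorithm, with local steps and non-quadratic losses.

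## III. Background and System Model

### A. Federated Averaging

Client $i$ has weight $p_i$, a finite dataset and an empirical loss $F_i$ on $\mathbb R^d$. The global loss is $F=\sum_ip_iF_i$.

In round $t$, the PS draws $K$ clients with replacement according to the weights. Each starts from $w_t$ and takes $E$ minibatch SGD steps with learning rate $\eta_t$. Its update $U_t^i$ is the sum of these $E$ gradients. The PS sets

$$w_{t+1}=w_t-\frac{\eta_t}{K}\sum_{i\in\mathcal K_t}Q_{z_t}(U_t^i),$$

where $Q_{z_t}$ is the compressor for that round. The $K$ draws use independent randomness.

### B. Schedules and Their Traffic

A *menu* is a finite family of compressors $Q_z$, indexed by *levels* $z$. Sending $Q_z(U)$ has expected cost $b_z(U)$. The cost may count bits or transmitted entries, and may include a per-message overhead.

A *schedule* consists of a number of rounds $T$, deterministic learning rates $\eta_t\ge0$, and a rule that chooses $z_t$ from the history before round $t$. Its *traffic* is the expected total cost of its messages. It has a *fixed rate* if it always uses one prescribed level.

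Let $w^*$ minimize $F$. We treat three error criteria together:

$$D_0(w)=\|w-w^*\|^2,\qquad D_1(w)=2(F(w)-F(w^*)),\qquad D_2(w)=\|\nabla F(w)\|^2.$$

The two theorems of [1] concern $D_0$ and $D_2$. Fix $r\in\{0,1,2\}$. Table I lists the remaining notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $R=\mathbb E D_r(w_T)$ | final error of a schedule |
| $R^*(C)$ | infimum of $R$ over schedules with traffic at most $C$ |
| $R^*_{\rm fix}(C)$ | the same infimum over fixed-rate schedules |
| $a_t=E\eta_t$ | effective step in round $t$ |
| $s_t=\sum_{j=t}^{T-1}a_j$ | remaining time at round $t$ |
| $U^*$ | update of a random client, with all $E$ gradients evaluated at $w^*$ |

Both infima range over $T$ and the learning rates, so the fixed-rate baseline is fully tuned.

## IV. Exact Convergence Analysis under a Traffic Budget

We use three assumptions.

**Assumption 1.** Every sample loss has a Lipschitz gradient. The gradient $\nabla F$ is $L$-Lipschitz, has derivative $H$ at $w^*$, and satisfies $\langle\nabla F(w),w-w^*\rangle\ge\mu\|w-w^*\|^2$ for some $\mu>0$ and all $w$. Also, $w_0\ne w^*$.

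The inequality holds for $\mu$-strongly convex losses and for some non-convex ones. We have $\mu I\preceq H\preceq LI$, and we put $\kappa=L/\mu$.

**Assumption 2.** There is $v>0$ such that the update $U$ of a random client satisfies $\mathbb E\|U-\mathbb EU\|^2\ge v$, for every starting point and learning rate.

This holds, for example, if the minibatch variance is bounded away from zero on every client.

**Assumption 3.** For a constant $M$ and all $z,U$, we have $\mathbb EQ_z(U)=U$, $\mathbb E\|Q_z(U)\|^4\le M\|U\|^4$ and $0\le b_z(U)\le M$. Both $\mathbb E[Q_z(U)Q_z(U)^\top]$ and $b_z(U)$ are continuous at each possible value of $U^*$. Finally, $c_z:=\mathbb Eb_z(U^*)>0$.

The conditions on $Q_z$ hold for PQ [17], QSGD [18] and random sparsification. Define

$$\Sigma_z=\operatorname{Cov}\big(Q_z(U^*)/E\big),\qquad g_z(s)=\operatorname{tr}\big(H^re^{-2Hs}\Sigma_z\big),\qquad h_z(s)=\sqrt{c_z\,g_z(s)}.$$

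Thus $g_z(s)$ measures how much of the noise in a level-$z$ message survives a further time $s$. Put

$$A=\int_0^\infty\min_zh_z(s)\,ds,\qquad A_z=\int_0^\infty h_z(s)\,ds,\qquad A_{\rm fix}=\min_zA_z.$$

**Theorem 1.** Under Assumptions 1–3,

$$\lim_{C\to\infty}C\,R^*(C)=A^2,\qquad \lim_{C\to\infty}C\,R^*_{\rm fix}(C)=A_{\rm fix}^2.$$

The main step is a backward induction showing that any schedule with error $O(1/C)$ must end with a long stretch of small steps near $w^*$. That stretch can be linearized. Appendix A gives the proof.

**Remark.** After a warm-up, the optimal schedule uses the level minimizing $h_z(s)$ at remaining time $s$. Its effective step is $(KA/C)\sqrt{c_z/g_z(s)}$. With a one-level menu, the theorem gives the exact last-iterate constant of SGD under the best learning rates.

The proof also identifies the influence of a round. Along an eigenvalue $\lambda$ of $H$, noise in round $t$ has weight proportional to $a_t^2e^{-2\lambda s_{t+1}}$. For the choice $\eta_t=2/(\mu(t+\gamma))$ in [1], this scales as $(t+\gamma)^{4E\lambda/\mu-2}$. It increases with $t$, while the weight $\eta_t$ used in [1] decreases. A similar preference for recent rounds appears in [8] for constant steps.

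## V. Limits of Rate Adaptation

By Theorem 1, reaching a small error $\varepsilon$ takes traffic $(A^2+o(1))/\varepsilon$. The factor saved by adaptation is therefore

$$\mathcal G=A_{\rm fix}^2/A^2.$$

### A. A Bound for Every Menu

**Theorem 2.** Under Assumptions 1–3, for every dimension, menu and criterion,

$$\mathcal G\le\Big(\frac{\kappa-1}{\ln\kappa}\Big)^2,$$

where the right side is read as $1$ at $\kappa=1$.

Each $h_z$ decays at an exponential rate between $\mu$ and $L$. A level that is very efficient at one time therefore cannot be too poor as a fixed rate. Appendix B makes this quantitative.

### B. Case Studies

For a unit vector $u$ and a matrix $H\succ0$, let $\mathcal I(H,u)$ be the following instance. Every client holds two samples, with losses

$$\tfrac12w^\top Hw+u^\top w\qquad\text{and}\qquad\tfrac12w^\top Hw-u^\top w.$$

We take $E=1$, batch size one and $w_0\neq0$. Then $w^*=0$, $U^*=\pm u$, and Assumptions 1 and 2 hold. We set $L=1$ and $\mu=1/\kappa$, and use the Hessians

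$$H_{\rm I}=uu^\top+\mu(I-uu^\top),\qquad H_{\rm II}=\mu uu^\top+(I-uu^\top).$$

Traffic is counted in transmitted entries, as in the TopK experiments of [1].

#### 1) Case Study with QSGD

QSGD with parameter $Z$ rounds each coordinate of $U$, independently and without bias, to an adjacent multiple of $\|U\|/Z$. Only nonzero entries are sent.

**Theorem 3.** Let $\kappa\ge3$ and $d\ge1+\kappa^{r+2}\ln^4\kappa$. There is a unit vector $u$ such that the following holds on $\mathcal I(H_{\rm I},u)$. Take any menu satisfying Assumption 3 in which a compressed vector costs its number of nonzero entries. If the menu contains QSGD with $Z=1$ and with some $Z\ge d\kappa$, then

$$\mathcal G\ge\frac{\kappa^2}{(\ln\kappa+\ln\ln\kappa+10)^2}.$$

A single switch, from the fine QSGD level to the coarse one, achieves this gain.

The sampling noise of this instance lies in the steep direction $u$. Fine messages remove the error in the flat directions while adding almost no noise there. Coarse messages then average out the steep noise cheaply, and training ends before much of their own noise accumulates in the flat directions. Appendix C gives the proof.

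**Remark.** Theorems 2 and 3 show that, for each criterion, the largest possible gain is

$$(1+o(1))\,\kappa^2/\ln^2\kappa\qquad(\kappa\to\infty).$$

The fixed-rate competitor in Theorem 3 may be any unbiased sparse compressor, even one designed for the instance.

Sparse coding matters here. Let $\Sigma_0$ and $g_0$ refer to uncompressed updates, and suppose some level $z$ has $\operatorname{tr}(\Sigma_z-\Sigma_0)\le\kappa^{-2}\operatorname{tr}\Sigma_0$. Inequality (8) in Appendix B gives

$$\int\sqrt{g_z}\le\int\sqrt{g_0}+L^{r/2-1}\sqrt{\operatorname{tr}\Sigma_0}\le2\int\sqrt{g_0}.$$

Every level $y$ has $g_y\ge g_0$, so $\mathcal G\le4c_z/\min_yc_y$. For PQ with $Z$ centroids, charged $d\log_2Z$ bits, the bound $J\le d\|U\|^2/(2(Z-1)^2)$ of [1] shows that $Z=\lceil\kappa\sqrt d\rceil+1$ is such a level. A PQ menu containing it gains only $O(\log(\kappa d))$.

#### 2) Case Study with Random Sparsification

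Rand-$k$ keeps each coordinate independently with probability $k/d$ and multiplies it by $d/k$. It costs $k$ entries on average. We use the menu $k=1,\dots,d$ and take $u=(1,\dots,1)/\sqrt d$.

The instances $\mathcal I(H_{\rm I},u)$ and $\mathcal I(H_{\rm II},u)$ have the same $\mu$, $L$ and sampling variance, and neither has client heterogeneity. Their updates at the optimum have the same law. In particular, both have the compression error curve $J(k)=d/k-1$ there.

**Theorem 4.** Let $\kappa>1$ and $d\ge\kappa^2$.

(a) On each of the two instances, $A^2\le d\,\kappa^{-r}\big(4+\frac r2\ln\kappa\big)^2$. For $r=2$, both have $A_{\rm fix}^2=d$, attained without compression.

(b) For each $C$, take any deterministic sequence of learning rates and levels with traffic at most $C$, and run it on both instances. The two errors satisfy

$$\liminf_{C\to\infty}C\max(R_{\rm I},R_{\rm II})\ge\tfrac d2\,(1+\kappa^{2-r}).$$

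The reason is that the sum of $h_k(s)^2$ over the two instances does not depend on $k$. Appendix D gives the proof.

**Remark.** Consider a rule that sets its learning rates and levels from $\mu$, $L$, noise and heterogeneity parameters, and the curve $J(k)$. On one of the two instances it is worse than optimal by a factor of at least

$$\frac{\kappa^2}{2\,(4+\frac r2\ln\kappa)^2}.$$

This is $\kappa^2/32$ for the distance criterion. For the gradient criterion, each instance admits a gain of $\kappa^2/(4+\ln\kappa)^2$, yet no such rule beats tuned, uncompressed FedAvg on both. The first instance needs dense messages followed by sparse ones, and the second needs the reverse. A more accurate fit of this curve cannot close the gap.

## VI. Performance at a Finite Budget

The preceding theorems let $C$ grow with the instance fixed. We now give an explicit separation at a budget nearly linear in $d$.

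We also strengthen the baseline. A *linear method* forms each model, including its output, as $w_0$ plus a linear combination of earlier messages with deterministic real coefficients. This covers arbitrary learning rates, server momentum and iterate averaging.

**Theorem 5.** Let $d\ge4$, $\kappa=\sqrt d$, $K=1$ and $u=(1,\dots,1)/\sqrt d$. Start $\mathcal I(H_{\rm I},u)$ at $w_0=u+\sqrt\kappa\,u'$, where $u'$ is a unit vector orthogonal to $u$, so that $F(w_0)-F(w^*)=1$. Consider the target $\mathbb E\|\nabla F(w_T)\|^2\le1/d$.

(a) FedAvg with one switch from Rand-$d$ to Rand-$1$ reaches the target with traffic $O(d\ln^2d)$. If learning rates may not exceed $1/L$, traffic $O(d^{3/2}\ln d)$ suffices.

(b) For every fixed $k$, any linear method that reaches the target with Rand-$k$ uses at least $d-1$ rounds and traffic at least $d^2/8$.

Appendix E gives the proof.

**Remark.** The first schedule in (a) takes $O(d\ln^2d)$ rounds, so its saving of order $d/\ln^2d$ in traffic costs only a polylogarithmic factor in rounds. Part (b) applies to each iterate separately. It therefore also covers the criterion $\min_t\mathbb E\|\nabla F(w_t)\|^2$ used in [1] for non-convex losses.

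## VII. Conclusion

We determined the asymptotically optimal error of compressed FedAvg under a traffic budget. The largest gain from rate adaptation is $(1+o(1))\kappa^2/\ln^2\kappa$. Realizing it requires information about the direction of the compression noise relative to the Hessian, which the scalar compression error omits.

The optimal schedule uses $H$ and the $\Sigma_z$, and we have not studied how to estimate them. Our lower bounds do not cover history-dependent learning rates, biased compressors, or methods with client memory such as error feedback.

## Appendix A. Proof of Theorem 1

Let $x_t=w_t-w^*$. Let $\mathbb E_t$ condition on the history before round $t$, including $z_t$. The letter $M$ denotes constants that may depend on the instance and menu, but not on the schedule. Write

$$x_{t+1}=x_t-a_t(m_t+\xi_t),\qquad m_t=\mathbb E_tU/E,\qquad\mathbb E_t\xi_t=0.$$

Assumption 2 and unbiasedness give $\mathbb E_t\|\xi_t\|^2\ge v':=v/(KE^2)$. Hence, for every $a_t\ge0$,

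$$\mathbb E_t\|x_{t+1}\|^2\ge\|x_t-a_tm_t\|^2+v'a_t^2.\tag{1}$$

There are finitely many choices of a client and its minibatches. For each choice, the update $U(w,\eta)$ is continuous. For $\eta\le1$ and $x=w-w^*$, induction over the local steps gives

$$\|U(w,\eta)\|\le M(1+\|x\|),\qquad \|U(w,\eta)-U(w,0)\|\le M\eta(1+\|x\|).$$

The mean of $U(w,0)/E$ is $\nabla F(w)$. Therefore, when $a_t\le1$,

$$\|m_t-\nabla F(w_t)\|\le Ma_t(1+\|x_t\|),\qquad\mathbb E_t\|\xi_t\|^k\le M(1+\|x_t\|^k)\quad(k=2,4).\tag{2}$$

For every $\delta>0$ there is $M_\delta$ such that, again when $a_t\le 1$,

$$\begin{aligned}
\|K\mathbb E_t\xi_t\xi_t^\top-\Sigma_{z_t}\|+|\mathbb E_tb_{z_t}(U)-c_{z_t}|&\le\delta+M_\delta(\|x_t\|^2+a_t),\\
\|\nabla F(w)-Hx\|&\le\delta\|x\|+M_\delta\|x\|^2,\\
|D_r(w)-x^\top H^rx|&\le\delta\|x\|^2+M_\delta\|x\|^4.
\end{aligned}\tag{3}$$

Near $(w,\eta)=(w^*,0)$ these follow from continuity and differentiability. Elsewhere they follow from the growth bounds. Assumption 1 also gives $D_r(w)\ge\mu^r\|x\|^2$.

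**Lemma 1.** There is $\bar a>0$ such that, whenever $a=a_t\le\bar a$,

$$\mathbb E_t\|x_{t+1}\|^2\le(1-\mu a/2)\|x_t\|^2+Ma^2,\tag{4}$$

$$\mathbb E_t\|x_{t+1}\|^4\le(1-\mu a/2)\|x_t\|^4+Ma^2\|x_t\|^2+Ma^4,\tag{5}$$

$$\|x_t\|^2+v'a^2/2\le e^{Ma}\,\mathbb E_t\|x_{t+1}\|^2.\tag{6}$$

*Proof.* The case $a=0$ is trivial. Put $y=x_t-am_t$. Assumption 1 gives $\|x_t-a\nabla F(w_t)\|^2\le(1-2\mu a+L^2a^2)\|x_t\|^2$. By (2), for small $a$,

$$\|y\|\le(1-3\mu a/4)\|x_t\|+Ma^2.$$

Convexity of the $k$-th power yields $\|y\|^k\le(1-3\mu a/4)\|x_t\|^k+Ma^{k+1}$ for $k=2,4$. Since $\xi_t$ is centered,

$$\mathbb E_t\|x_{t+1}\|^2=\|y\|^2+a^2\mathbb E_t\|\xi_t\|^2,$$

$$\mathbb E_t\|x_{t+1}\|^4\le\|y\|^4+8a^2\|y\|^2\mathbb E_t\|\xi_t\|^2+3a^4\mathbb E_t\|\xi_t\|^4.$$

Substituting (2) and decreasing $\bar a$ proves (4) and (5).

In the other direction, (2) gives $\|x_t\|\le(1+Ma)\|y\|+Ma^2$ for small $a$. Squaring with $(\alpha+\beta)^2\le(1+a)\alpha^2+(1+1/a)\beta^2$ gives $\|x_t\|^2\le e^{Ma}\|y\|^2+Ma^3$. Together with (1), this proves (6) once $M\bar a\le v'/2$. ∎

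The next two lemmas concern sequences of schedules indexed by $C\to\infty$.

**Lemma 2.** Suppose each schedule has a round $\tau$ and an event $\Omega$, determined before that round, such that

$$s_\tau=O(1),\qquad\sum_{t\ge\tau}a_t^2=O(1/C),\qquad\mathbb E[1_\Omega\|x_\tau\|^4]=O(1/C^2).$$

Then

$$\mathbb E[1_\Omega D_r(w_T)]=\mathbb E\big[1_\Omega\|H^{r/2}e^{-Hs_\tau}x_\tau\|^2\big]+\frac1K\sum_{t\ge\tau}a_t^2\,\mathbb E[1_\Omega g_{z_t}(s_{t+1})]+o(1/C).\tag{7}$$

Moreover, $\mathbb E[1_\Omega b_{z_t}(U_t^i)]=\mathbb E[1_\Omega c_{z_t}]+o(1)$, uniformly in $t\ge\tau$.

*Proof.* The steps from round $\tau$ onward tend to zero uniformly, so Lemma 1 applies. Multiply (4) and (5) by $1_\Omega$ and sum over rounds. Uniformly in $t\ge\tau$, this gives

$$\mathbb E[1_\Omega\|x_t\|^2]=O(1/C),\qquad \mathbb E[1_\Omega\|x_t\|^4]=O(1/C^2).$$

The claim about costs now follows from (3).

By (2), we can write $x_{t+1}=e^{-Ha_t}x_t-a_t\xi_t+a_t\zeta_t$, where

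$$\|\zeta_t\|\le\|\nabla F(w_t)-Hx_t\|+Ma_t(1+\|x_t\|).$$

Unrolling the recursion gives

$$x_T=e^{-Hs_\tau}x_\tau-\sum_{t\ge\tau}a_te^{-Hs_{t+1}}\xi_t+\sum_{t\ge\tau}a_te^{-Hs_{t+1}}\zeta_t.$$

Work in the norm $(\mathbb E[1_\Omega\|\cdot\|^2])^{1/2}$. By (3), the last sum has norm at most $\delta\,O(C^{-1/2})+(1+M_\delta)\,O(C^{-1})$ for every $\delta$. Its norm is thus $o(C^{-1/2})$.

The rest of the expression has norm $O(C^{-1/2})$. Its summands are mutually orthogonal, also after multiplication by $H^{r/2}$, because the $\xi_t$ are martingale differences. Expanding the square and applying the first and third lines of (3) proves (7). ∎

**Lemma 3.** Suppose $R=O(1/C)$. Fix $S>0$ and $\beta\in(0,1)$. For large $C$, there is a largest $\tau$ with $s_\tau\ge S$. The hypotheses of Lemma 2 hold for this $\tau$ and an event $\Omega$ of probability at least $1-\beta$.

*Proof.* Let $V_t=\mathbb E\|x_t\|^2$, so that $V_T=O(1/C)$. We prove by backward induction that

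$$V_t+\frac{v'}2\sum_{j\ge t}a_j^2\le e^{Ms_t}V_T$$

for $t=T$ and for every $t$ with $s_{t+1}<S$. The case $t=T$ is trivial.

Suppose the bound holds at $t+1$, and $s_{t+1}<S$. By (1), $v'a_t^2\le V_{t+1}\le e^{MS}V_T$. Hence $a_t\le\bar a$ once $C$ exceeds a threshold independent of $t$. Inequality (6) then gives the bound at $t$.

If $s_0<S$, we would obtain $\|x_0\|^2\le e^{MS}V_T$, which fails for large $C$ because $x_0\ne0$. So $\tau$ exists, and $s_\tau\le S+\bar a$. The bound at $\tau$ shows that $V_\tau$ and $\sum_{t\ge\tau}a_t^2$ are $O(1/C)$. Take $\Omega=\{\|x_\tau\|^2\le V_\tau/\beta\}$ and apply Markov's inequality. ∎

**Lower bound.** Put $h=\min_zh_z$, which is positive and decreasing. It suffices to consider a sequence of schedules with traffic at most $C$ and $R=O(1/C)$. Lemmas 2 and 3 give

$$R+o(1/C)\ge\frac1K\sum_{t\ge\tau}a_t^2\,\mathbb E[1_\Omega g_{z_t}(s_{t+1})],\qquad C\ge(1-o(1))K\sum_{t\ge\tau}\mathbb E[1_\Omega c_{z_t}].$$

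Multiply these and apply Cauchy–Schwarz jointly over rounds and outcomes:

$$CR+o(1)\ge\Big(\sum_{t\ge\tau}a_t\,\mathbb E[1_\Omega h_{z_t}(s_{t+1})]\Big)^2\ge(1-\beta)^2\Big(\int_0^Sh\Big)^2.$$

Letting $\beta\to0$ and $S\to\infty$ proves $\liminf CR^*(C)\ge A^2$.

**Upper bound.** Fix $\theta\in(0,1/2)$, $S>0$ and a mesh $\Delta$ dividing $S$. Let $b_{\max}$ bound all message costs.

First run $\tau=\lfloor\theta C/(Kb_{\max})\rfloor$ warm-up rounds at any level. Use $a_t=6/(\mu(t+t_0))$, with $t_0\ge3$ large enough that $a_t\le\bar a$. The contraction factor in (4) and (5) is then $1-3/(t+t_0)$. Induction gives $\mathbb E\|x_t\|^2\le M/(t+t_0)$, and then $\mathbb E\|x_t\|^4\le M/(t+t_0)^2$.

Next run blocks $j=S/\Delta-1,\dots,0$, in that order. Let $y_j$ be a level minimizing $h_z(j\Delta)$, and put $A_\Delta=\sum_j\Delta\,h(j\Delta)$. Block $j$ consists of

$$n_j=\Big\lfloor\frac{(1-2\theta)\,C\,\Delta\,h(j\Delta)}{K\,c_{y_j}A_\Delta}\Big\rfloor$$

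rounds at level $y_j$, each with effective step $\Delta/n_j$.

Lemma 2 applies with $\Omega$ the whole sample space. The traffic is at most $\theta C+(1-2\theta+o(1))C$, which is at most $C$ for large $C$. Block $j$ contributes at most $\Delta^2g_{y_j}(j\Delta)/(Kn_j)$ to (7). Therefore

$$\limsup_{C\to\infty}CR^*(C)\le\frac{Me^{-2\mu S}}\theta+\frac{A_\Delta^2}{1-2\theta}.$$

Let $\Delta\to0$, then $S\to\infty$, then $\theta\to0$. The right side tends to $A^2$.

Applying both bounds to each one-level menu gives the statement for fixed rates. ∎

## Appendix B. Proof of Theorem 2

Let $\lambda_i$ be the eigenvalues of $H$. Let $\sigma_{z,i}\ge0$ be the diagonal entries of $\Sigma_z$ in a corresponding orthonormal eigenbasis. Then

$$h_z(s)^2=c_z\sum_i\lambda_i^r\sigma_{z,i}e^{-2\lambda_is}.$$

Since $\mu\le\lambda_i\le L$, we have $h_z(s')\le h_z(s)e^{L(s-s')}$ for $s'\le s$, and $h_z(s')\le h_z(s)e^{-\mu(s'-s)}$ for $s'\ge s$. Integrating over $s'$ gives, for every $z$ and $s$,

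$$A_{\rm fix}\le A_z\le h_z(s)\Big(\frac{e^{Ls}-1}L+\frac1\mu\Big)=h_z(s)\,\frac{e^{Ls}+\kappa-1}L.$$

Consequently,

$$A\ge A_{\rm fix}\int_0^\infty\frac{L\,ds}{e^{Ls}+\kappa-1}=A_{\rm fix}\,\frac{\ln\kappa}{\kappa-1}.\qquad∎$$

We record a second consequence of this representation. The number $h_z(s)$ is the Euclidean norm of the vector with entries $\sqrt{c_z\lambda_i^r\sigma_{z,i}}\,e^{-\lambda_is}$. Minkowski's integral inequality gives

$$A_z^2\ge c_z\operatorname{tr}(H^{r-2}\Sigma_z).\tag{8}$$

## Appendix C. Proof of Theorem 3

Put $n=d-1$, $\ell=\ln\kappa>1$ and $\rho=\kappa^{r/2-1}/\ell<1$. Take

$$u=\Big(\sqrt{1-\rho^2},\ \frac\rho{\sqrt n},\dots,\frac\rho{\sqrt n}\Big),\qquad H=H_{\rm I}.$$

Call the last $n$ coordinates the tail.

**Every fixed level is expensive.** Let $Y=Q_z(U^*)$, so that $\Sigma_z=\mathbb EYY^\top$. Let $\chi$ be the indicator vector of the nonzero tail coordinates of $Y$, and let $m\le n$ be their number. Since $H^{2-r}\preceq uu^\top+\kappa^{r-2}I$,

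$$\chi^\top H^{2-r}\chi\le m^2\rho^2/n+\kappa^{r-2}m\le m\rho^2(1+\ell^2).$$

The inner product $\langle\chi,Y\rangle$ is the sum of all tail coordinates of $Y$. By unbiasedness, its conditional mean given $U^*$ is $\pm\rho\sqrt n$. Two applications of Cauchy–Schwarz give

$$\rho^2n\le\big(\mathbb E|\langle\chi,Y\rangle|\big)^2\le\mathbb E[\chi^\top H^{2-r}\chi]\;\mathbb E[Y^\top H^{r-2}Y]\le\rho^2(1+\ell^2)\,c_z\operatorname{tr}(H^{r-2}\Sigma_z).$$

By (8),

$$A_{\rm fix}^2\ge n/(1+\ell^2).\tag{9}$$

**One switch is cheap.** Put $q=\rho\sqrt n$ and $b=\kappa^{-r/2}q=\sqrt n/(\kappa\ell)$. The condition on $d$ gives $q\ge\kappa^r\ell$. Hence $b\ge\sqrt q\ge1$. Also $\|u\|_1\le1+q$.

For $Z=1$, the coordinates of $Q_1(u)$ are independent Bernoulli variables with means $u_j$. Therefore

$$c_1=\|u\|_1,\qquad\Sigma_1=uu^\top+\operatorname{diag}(u_j(1-u_j)).$$

This gives $\operatorname{tr}\Sigma_1=\|u\|_1$ and $u^\top\Sigma_1u\le2$, so

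$$h_1(s)\le\sqrt{2(1+q)}\,e^{-s}+\kappa^{-r/2}(1+q).$$

Let $s^\circ=\ell+\ln\ell$. Since $s^\circ\le2q$,

$$\int_0^{s^\circ}h_1\le2\sqrt q+s^\circ b\,(1+1/q)\le b\,(s^\circ+4).$$

For $Z\ge d\kappa$, we have $c_Z\le d$. The matrix $\Sigma_Z-uu^\top$ is positive semidefinite, with trace at most $d/(4Z^2)$. Thus $h_Z(s)\le\sqrt d\,e^{-s}+\frac d{2Z}e^{-s/\kappa}$, and

$$\int_{s^\circ}^\infty h_Z\le\frac{\sqrt d}{\kappa\ell}+\frac12\le2b.$$

It follows that $A\le b\,(s^\circ+6)$. Combining this with (9),

$$\frac{A_{\rm fix}}A\ge\frac\kappa{\sqrt{1+\ell^{-2}}\,(s^\circ+6)}\ge\frac\kappa{s^\circ+10}.$$

The last step uses $\sqrt{1+\ell^{-2}}\le1+1/(2\ell^2)$ and $s^\circ+6\le8\ell^2$.

The upper-bound construction in Appendix A also works with prescribed levels $y_j$, with $h_{y_j}(j\Delta)$ in place of $h(j\Delta)$. Use the fine level in the warm-up and while $j\Delta>s^\circ$, and the coarse level afterwards. This attains the bound with one switch. ∎

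## Appendix D. Proof of Theorem 4

On both instances, $c_k=k$ and $\Sigma_k=uu^\top+(d/k-1)I/d$. Hence $k\operatorname{tr}\Sigma_k=d$. Define

$$\theta_k=\frac{k\,u^\top\Sigma_ku}{d}=\frac{k+1-k/d}{d},\qquad\phi(s)=e^{-s},\qquad\psi(s)=\kappa^{-r/2}e^{-s/\kappa}.$$

Then $\theta_1\le2/d$, $\theta_d=1$, and

$$h_{k,\rm I}^2=d\big(\theta_k\phi^2+(1-\theta_k)\psi^2\big),\qquad h_{k,\rm II}^2=d\big(\theta_k\psi^2+(1-\theta_k)\phi^2\big).\tag{10}$$

**(a)** On the first instance, the best level is $k=d$ where $\phi\le\psi$, and $k=1$ elsewhere. On the second, the choices are reversed. In both cases,

$$\min_kh_k\le\sqrt d\,\min(\phi,\psi)+\sqrt2\,\max(\phi,\psi).$$

Splitting the integral at $\frac r2\ln\kappa$ gives $\int\min(\phi,\psi)\le\kappa^{-r/2}(1+\frac r2\ln\kappa)$. Also,

$$\int\max(\phi,\psi)\le1+\kappa^{1-r/2}\le2\kappa^{-r/2}\sqrt d.$$

These two estimates prove the bound on $A$. For $r=2$, (8) gives $A_k^2\ge d$ for every $k$, and (10) gives equality at $k=d$.

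**(b)** It suffices to consider a subsequence on which both errors are $O(1/C)$. Apply Lemmas 2 and 3 to each instance. The round $\tau$ is the same for both, because it depends only on the learning rates. Since the levels $k_t$ are deterministic, (10) gives

$$R_{\rm I}+R_{\rm II}+o(1/C)\ge\frac{1-\beta}K\sum_{t\ge\tau}a_t^2\,\frac d{k_t}\,(\phi^2+\psi^2)(s_{t+1}).$$

We also have $C\ge K\sum_{t\ge\tau}k_t$. Apply Cauchy–Schwarz as in Appendix A, and let $\beta\to0$ and $S\to\infty$. Minkowski's inequality then gives

$$\liminf C(R_{\rm I}+R_{\rm II})\ge d\Big(\int_0^\infty\sqrt{\phi^2+\psi^2}\Big)^2\ge d\,(1+\kappa^{2-r}).$$

The larger error is at least half the sum. ∎

## Appendix E. Proof of Theorem 5

Write $H=H_{\rm I}$. A Rand-$k$ message computed at $w$ equals $Hw+\xi$, where $\xi$ is conditionally centered with covariance

$$uu^\top+(d/k-1)\operatorname{diag}\big((Hw)_j^2+1/d\big).\tag{11}$$

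**(a)** Split $\mathbb E\|Hw_t\|^2=X_t+Y_t$ into its parts along $u$ and $u^\perp$.

Run two uncompressed rounds, with learning rates $\kappa$ and $1$. The first removes the component in $u^\perp$. The second leaves $w=\pm u$, so $X=1$ and $Y=0$. Alternatively, run $\lceil\kappa\ln d\rceil$ uncompressed rounds with learning rate $1$. These leave $X=1$ and $Y\le d^{-2}\le1/(4d)$.

Restart the round counter and use Rand-$1$ for $T_1$ rounds with learning rate $\eta$, where

$$\eta=\frac1{2d\,(7+3\ln(4d))},\qquad T_1=\Big\lceil\frac{\ln(4d)}\eta\Big\rceil.$$

By (11), the noise variance is at most $2+\|Hw\|^2$ along $u$, and at most $d(1+\|Hw\|^2)$ in total on $u^\perp$. Recall that $\mu^2d=1$. As long as $X_t+Y_t\le2$, it follows that

$$X_{t+1}\le(1-\eta)X_t+4\eta^2,\qquad Y_{t+1}\le Y_t+3\eta^2.$$

By induction, for all $t\le T_1$,

$$X_t+Y_t\le e^{-\eta t}+4\eta+\frac1{4d}+3\eta^2t\le e^{-\eta t}+\frac3{4d}\le2.$$

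At $t=T_1$, the error is at most $1/d$. This phase has traffic $T_1=O(d\ln^2d)$. The first phase has traffic $2d$ or $O(d^{3/2}\ln d)$, respectively.

**(b)** Write the method as $w_t=w_0-\sum_{j<t}\alpha_{t,j}(Hw_j+\xi_j)$. Let $\Pi$ project onto an eigenspace of $H$, with eigenvalue $\lambda$. Then

$$\Pi w_t=P_t\,\Pi w_0-\sum_{j<t}B_{t,j}\,\Pi\xi_j,$$

where the deterministic scalars satisfy

$$P_t=1-\lambda\sum_{j<t}\alpha_{t,j}P_j,\qquad B_{t,i}=\alpha_{t,i}-\lambda\sum_{i<j<t}\alpha_{t,j}B_{j,i}.$$

Induction on these recursions gives $\lambda\sum_jB_{t,j}=1-P_t$.

Put $D=\lambda^2\|\Pi w_0\|^2$, and suppose $\mathbb E\|\Pi\xi_j\|^2\ge\sigma^2>0$ for all $j$. Orthogonality and Cauchy–Schwarz give the standard bias–variance bound

$$\mathbb E\|\Pi Hw_T\|^2\ge P_T^2D+\frac{\sigma^2(1-P_T)^2}T\ge\Big(\frac1D+\frac T{\sigma^2}\Big)^{-1}.$$

Reaching the target therefore requires $T\ge\sigma^2(d-1/D)$.

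Along $u$, we have $D=1$, and (11) allows $\sigma^2=1$. Thus $T\ge d-1$. If $k\ge d/2$, the traffic is $kT\ge d(d-1)/2\ge d^2/8$.

If $k<d/2$, use $u^\perp$. There $D=1/\sqrt d$, and (11) allows $\sigma^2=(d/k-1)(1-1/d)$. Hence

$$kT\ge(d-k)(1-1/d)(d-\sqrt d)\ge\frac d2\cdot\frac34\cdot\frac d2\ge\frac{d^2}8.\qquad∎$$
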